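\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[body={15cm,24cm}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathscr P_p(\mathbb R^d)}
\newcommand{\Law}{\operatorname{Law}}

\title[Lipschitz attainability and codimension]{Lipschitz attainability and codimension of convex targets in Wasserstein spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
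We ask how many averages a closed convex target of probability measures can prescribe exactly, if the minimum time needed to reach it is to be Lipschitz continuous for the distance $W_p$, $1\le p<\infty$. The dynamics is a continuity equation whose velocities are constrained by a nonlocal Lipschitz set-valued map with compact convex values. We prove that, for each $\alpha\in(0,1]$, Lipschitz continuity near a single point of the target allows only finitely many independent $\alpha$-H\"older observables to be prescribed. The Lipschitz modulus is the exact threshold: for every modulus $\omega$ with $\omega(s)/s\to\infty$ as $s\to0$, we construct a target prescribing infinitely many Fourier coefficients whose minimum time function, for agents of speed at most one, has modulus $\omega$. For targets defined by equalities on $C^1$ observables of suitable growth, we deduce a necessary and sufficient condition of Petrov type.
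\end{abstract}

\maketitle

\section{Introduction}

The state of a very large population of agents moving in $\R^d$ can be described by a probability measure $\mu_t$. If the velocities available to an agent depend on its position and on the distribution of the others, the population evolves according to
\begin{equation}\label{eq:dyn}
\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0,\qquad v_t(x)\in F(\mu_t,x),
\end{equation}
where $F$ is a set-valued map. A goal for the population is naturally expressed through the averages $\int\phi\,d\mu$ of some \emph{observables} $\phi$.

Cavagnari and Marigonda \cite{CM} study the minimum time $\tilde T(\mu)$ needed to steer $\mu$, along \eqref{eq:dyn}, to a \emph{generalized target}
\[
\tilde S^\Phi_p=\Big\{\mu\in\Pp:\ \int\phi\,d\mu\le0\ \text{ for all }\phi\in\Phi\Big\},\qquad \Phi\subseteq C^0_b(\R^d).
\]
They show that every nonempty narrowly closed convex set of probability measures has such a description, and they give a sufficient condition for the continuity of $\tilde T$. It is modelled on a weak form of Petrov's condition, which in finite dimension characterizes the Lipschitz continuity of the minimum time near the target (see \cite[Chapter 8]{CS}).

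For agents that do not interact, the problem was considered earlier in \cite{CMNP}, and a sufficient condition for Lipschitz continuity is given in \cite{Cav}. Averboukh and Kolpakova \cite{AK} treat closed targets for a population driven by an external control, and obtain a sufficient condition for continuity. Duprez, Morancey and Rossi \cite{DMR} characterize the minimal time between two given configurations when the control is localized in space.

When $F$ is the closed unit ball, $\tilde T$ is the $W_\infty$-distance from the target. For a target made of one measure, its regularity is therefore related to the estimates of $W_\infty$ in terms of integral transport costs proved in \cite{BJR,JR}.

Recently, Goncharova, Pogodaev and Staritsyn \cite{GPS} gave a rank condition for the local controllability of finitely many observables. In their Remark 2 they suggest counting the observables that can be controlled at once, and they note that controlling every finite family does not amount to controlling an infinite one.

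\medskip

In this paper we ask what the regularity of $\tilde T$ forces on the target itself. The family $\Phi$ is arbitrary, so a target may fix the exact value of infinitely many averages. \emph{How many can it fix if $\tilde T$ is Lipschitz continuous?} We have not found this question in the literature. We call \emph{$\alpha$-codimension} of a target the dimension of the space of $\alpha$-H\"older observables, with growth of order $p$, whose average vanishes on it (Definition \ref{def:codim}). Under the assumptions of \cite{CM} on $F$, and for all $d\ge1$ and $1\le p<\infty$, we prove the following.

\begin{itemize}
\item If $\tilde T$ is Lipschitz near \emph{one} point of a closed convex target, then the $\alpha$-codimension is finite for each $\alpha\in(0,1]$ (Theorem \ref{thm:main}). The target may involve any number of inequalities, and the agents may interact.
\item No weaker modulus has this consequence. If $\omega$ is nondecreasing and $\omega(s)/s\to\infty$ as $s\to0$, there is a generalized target prescribing infinitely many Fourier coefficients for which $\tilde T$, with $F$ the unit ball, has modulus $\omega$ on the whole space (Theorem \ref{thm:sharp}).
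\item For a target defined by equalities on $C^1$ observables whose gradients have growth of order $p-1$, the function $\tilde T$ is Lipschitz near a point of the target if and only if the observables span a finite-dimensional space and satisfy an averaged Petrov condition at that point (Theorem \ref{thm:petrov}).
\end{itemize}

The first result rests on the fact that a Lipschitz estimate allows a small but definite fraction of the agents to be held at any chosen position without leaving the target (Proposition \ref{prop:atom}). Displacing this fraction gives a reverse H\"older inequality for the prescribed observables. We then bound their number with two classical tools: Grothendieck's argument for subspaces of $L^\infty$ \cite{Gro}, and the comparison of volumes across scales used for harmonic functions of polynomial growth \cite{CoM,Li,Kl}. The successive corrections in Proposition \ref{prop:atom} and Lemma \ref{lem:step} follow the Lyusternik--Graves scheme \cite{Gra}.

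\medskip

Section \ref{sec:prel} contains the notation and the results quoted from \cite{CM}. Section \ref{sec:lip} derives the first consequences of Lipschitz attainability, and Section \ref{sec:codim} bounds the codimension. Targets defined by equalities are treated in Section \ref{sec:eq}, and the targets of infinite codimension are built in Section \ref{sec:sharp}. Section \ref{sec:final} compares the results with the case of linear targets in $L^p$.

\section{Preliminaries and notation}\label{sec:prel}

We fix $d\ge1$ and $p\in[1,\infty)$, and use the following notation.

\medskip
\begin{tabular}{ll}
$\mathscr P(X)$ & the Borel probability measures on $X$, with the narrow topology;\\
$\Pp$ & those on $\R^d$ with finite $p$-moment, with the distance $W_p$;\\
$r\sharp\mu$ & the push-forward of $\mu$ by the map $r$;\\
$\Law(X)$, $\|X\|_p$ & the law and the $L^p$ norm of a random variable $X$;\\
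$L_\phi(\mu)$ & the average $\int\phi\,d\mu$ of a scalar or vector function $\phi$;\\
$w(x)$ & the weight $1+|x|$.
\end{tabular}
\medskip

Convexity always refers to the linear structure of measures. Probability spaces are enlarged when needed. Given $X$ and a transport plan with first marginal $\Law(X)$, we realize the plan as $\Law(X,Y)$, where $Y$ is a Borel function of $X$ and of a new uniform variable, independent of all the previous variables.

\begin{hypothesis}\label{HP}
The map $F:\Pp\times\R^d\rightrightarrows\R^d$ has nonempty compact convex values. It is $L$-Lipschitz from the distance $W_p(\mu,\nu)+|x-y|$ to the Hausdorff distance. We write $K_F=\max\{|v|:v\in F(\delta_0,0)\}$.
\end{hypothesis}

This hypothesis is in force throughout. An \emph{admissible trajectory} is a $W_p$-continuous curve solving \eqref{eq:dyn} in the sense of distributions, where $v$ is Borel and the inclusion holds for a.e.\ $t$ and $\mu_t$-a.e.\ $x$. Restrictions and concatenations of admissible trajectories are admissible. The four parts of the next statement are contained in Proposition 3.7, Corollary 3.9, Theorem 3.11 and Lemma 3.12 of \cite{CM}, respectively.

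\begin{theorem}[Admissible trajectories]\label{thm:CM}\leavevmode
\begin{enumerate}
\item A $W_p$-continuous curve $(\mu_t)$ is admissible if and only if $\mu_t=\Law(X_t)$ for a random absolutely continuous curve such that, almost surely, $\dot X_t\in F(\mu_t,X_t)$ for a.e.\ $t$.
\item The admissible trajectories on $[0,1]$ starting from a given $\mu$ form a nonempty compact subset of $C^0([0,1];\Pp)$.
\item There is $D=D(L,p)$ with the following property. For every admissible $(\mu_t)$ on $[0,T]$, $T\le1$, and every $\nu\in\Pp$, some admissible $(\nu_t)$ starting from $\nu$ satisfies $W_p(\mu_t,\nu_t)\le D\,W_p(\mu_0,\nu)$ on $[0,T]$.
\item For every Borel selection $v$ of $F(\mu,\cdot)$ there is an admissible trajectory starting from $\mu$, represented as in \textup{(1)}, with $(X_t-X_0)/t\to v(X_0)$ a.s.\ as $t\to0^+$.
\end{enumerate}
\end{theorem}

In the representation (1) we have $|\dot X_t|\le K_F+L\|X_t\|_p+L|X_t|$. Apply Gr\"onwall's lemma first to $\|X_t\|_p$ and then along each path. This gives a constant $K(R)\ge1$, depending only on $R,L,K_F$, such that
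\begin{equation}\label{eq:speed}
\|w(X_0)\|_p\le R\quad\Longrightarrow\quad |\dot X_t|\le K(R)\,w(X_0)\ \text{ for a.e. }t\le1,\text{ a.s.}
\end{equation}

\begin{definition}[Targets and minimum time]
A \emph{target} is a nonempty closed convex set $\tilde S\subseteq\Pp$. We put $\tilde d(\mu)=\inf_{\nu\in\tilde S}W_p(\mu,\nu)$ and
\[
\tilde T(\mu)=\inf\{t\ge0:\ \mu_t\in\tilde S\text{ for some admissible trajectory with }\mu_0=\mu\}.
\]
\end{definition}

Every nonempty $\tilde S_p^\Phi$ is a target. By concatenation, $\tilde T(\mu_0)\le t+\tilde T(\mu_t)$ along admissible trajectories.

\begin{definition}[Observables and codimension]\label{def:codim}
For $\alpha\in(0,1]$, let $\mathcal O^\alpha_p$ be the space of functions $\phi:\R^d\to\R$ such that, for some $c$,
\[
|\phi(x)-\phi(y)|\le c\,|x-y|^\alpha\,(w(x)+w(y))^{p-\alpha}\qquad\text{for all }x,y.
\]
Let $\mathcal C^1_p$ be the space of $C^1$ functions with $|\nabla\phi|\le c\,w^{p-1}$ for some $c$. The \emph{$\alpha$-codimension} of a target $\tilde S$ is the dimension of
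\[
V^\alpha(\tilde S)=\{\phi\in\mathcal O_p^\alpha:\ L_\phi(\mu)=0\text{ for all }\mu\in\tilde S\}.
\]
\end{definition}

We have $\mathcal C^1_p\subseteq\mathcal O^1_p\subseteq\mathcal O^\alpha_p$, and each of these functions is bounded by a multiple of $w^p$. The space $\mathcal O^\alpha_p$ contains the globally $\alpha$-H\"older functions and the polynomials of degree at most $p$. A prescribed nonzero average is reduced to a zero one by subtracting a constant.

\section{Lipschitz attainability}\label{sec:lip}

\begin{definition}[Lipschitz attainability]
A target $\tilde S$ is \emph{Lipschitz attainable} at $\hat\mu\in\tilde S$ if there are $C,\rho>0$ such that
\begin{equation}\label{eq:LA}
\tilde T(\mu)\le C\,\tilde d(\mu)\qquad\text{whenever }W_p(\mu,\hat\mu)\le\rho.
\end{equation}
Increasing $C$ and decreasing $\rho$, we always assume $C\ge1$ and $2C\rho\le1$. We then set
\begin{equation}\label{eq:const}
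M=1+\|w\|_{L^p_{\hat\mu}},\qquad \kappa=2CK(M),\qquad \varepsilon=\frac{\rho}{6\kappa M^2}.
\end{equation}
\end{definition}

Observe that $\kappa\varepsilon\le1/2$, and that $\|w\|_{L^p_\mu}\le M$ whenever $W_p(\mu,\hat\mu)\le\rho$.

\begin{lemma}[Equivalence with Lipschitz continuity]\label{lem:equiv}
A target $\tilde S$ is Lipschitz attainable at $\hat\mu\in\tilde S$ if and only if $\tilde T$ is finite and Lipschitz continuous in a neighborhood of $\hat\mu$.
\end{lemma}

\begin{proof}
Let $\tilde T$ be $C$-Lipschitz on the ball of radius $3\rho$ around $\hat\mu$. If $W_p(\mu,\hat\mu)\le\rho$, the infimum defining $\tilde d(\mu)$ can be restricted to that ball. Since $\tilde T=0$ on $\tilde S$, we obtain \eqref{eq:LA}.

Conversely, assume \eqref{eq:LA}, and let $\mu,\nu$ be within distance $r\le\rho$ of $\hat\mu$. Take an admissible trajectory from $\mu$ with $\mu_t\in\tilde S$ at a time $t\le2Cr$, and let $(\nu_s)$ be given by Theorem \ref{thm:CM}(3). By \eqref{eq:speed},
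\[
W_p(\nu_t,\hat\mu)\le 2Dr+K(M)Mt+r\le\rho
\]
if $r$ is small. Hence $\tilde T(\nu)\le t+C\tilde d(\nu_t)\le t+CD\,W_p(\mu,\nu)$. It remains to take the infimum over $t$ and to exchange $\mu$ and $\nu$.
\end{proof}

From here to the end of the proof of Theorem \ref{thm:main} we assume \eqref{eq:LA}. The dynamics enters only through the next lemma.

\begin{lemma}[Uniformly small corrections]\label{lem:corr}
Let $X$ have law $\mu$, with $W_p(\mu,\hat\mu)\le\rho$. Then there is $Y$ with $\Law(Y)\in\tilde S$ and $|Y-X|\le\kappa\,\tilde d(\mu)\,w(X)$ a.s.
\end{lemma}

\begin{proof}
If $\tilde d(\mu)=0$, take $Y=X$. Otherwise, some admissible trajectory from $\mu$ is in $\tilde S$ at a time $t\le2C\tilde d(\mu)\le1$. Represent it by $(X_s)$, realize $\Law(X_0,X_t)$ as $\Law(X,Y)$, and use \eqref{eq:speed}.
\end{proof}

A uniformly small correction has little effect, in $L^p$, on a group of small mass. We can therefore put such a group back in place after each correction, and the process converges.

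\begin{proposition}[Atoms at arbitrary points]\label{prop:atom}
For every $x\in\R^d$ there is $\nu_x\in\tilde S$ with
\[
W_p(\nu_x,\hat\mu)\le\rho/2,\qquad \nu_x(\{x\})\ge\varepsilon^p\,w(x)^{-p}.
\]
\end{proposition}

\begin{proof}
Let $Y_0$ have law $\hat\mu$, and let $G$ be an independent event of probability $m=\varepsilon^pw(x)^{-p}$. Given $Y_j$ with law in $\tilde S$, define $X_j=x$ on $G$ and $X_j=Y_j$ outside $G$. Put $s_j=\|X_j-Y_j\|_p$, so that $\tilde d(\Law(X_j))\le s_j$. We construct the sequence so that
\begin{equation}\label{eq:ind}
s_j\le2^{-j}\varepsilon M,\qquad \|X_j-Y_0\|_p\le\rho/2.
\end{equation}
For $j=0$ this follows from $s_0\le m^{1/p}(|x|+\|Y_0\|_p)\le\varepsilon M$.

Suppose that \eqref{eq:ind} holds up to the index $j$. Lemma \ref{lem:corr} gives $Y_{j+1}$ with law in $\tilde S$ and $|Y_{j+1}-X_j|\le\kappa s_jw(X_j)$. Using this on $G$ and outside $G$, respectively, we get
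\[
s_{j+1}\le\kappa s_j\,w(x)\,m^{1/p}=\kappa\varepsilon s_j\le s_j/2,\qquad \|X_{j+1}-X_j\|_p\le\kappa Ms_j.
\]
Thus $\|X_{j+1}-Y_0\|_p\le\varepsilon M+2\kappa\varepsilon M^2\le\rho/2$, which completes the induction.

The sequence $(X_j)$ converges in $L^p$ to a variable equal to $x$ on $G$. Its law $\nu_x$ belongs to $\tilde S$, because $s_j\to0$ and $\tilde S$ is closed.
\end{proof}

\section{The codimension of the target}\label{sec:codim}

Fix $\alpha\in(0,1]$ and write $V=V^\alpha(\tilde S)$.

\begin{definition}[Weighted oscillations]
For $\phi\in V$, $z,e\in\R^d$ and $0<h\le1/2$, put
\[
\Delta_{z,e}\phi=\frac{\phi(z+w(z)e)-\phi(z)}{w(z)^p},\qquad O_h\phi(z)=\sup_{|e|\le h}|\Delta_{z,e}\phi|,\qquad N_h(\phi)=\sup_{z}O_h\phi(z).
\]
We denote by $\sigma$ the probability measure proportional to $w^p\hat\mu$, and set $\Gamma=(M/\varepsilon)^p$.
\end{definition}

The quantity $N_h(\phi)$ is nondecreasing in $h$, and by Definition \ref{def:codim}
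\begin{equation}\label{eq:holder}
\sup_{0<h\le1/2}h^{-\alpha}N_h(\phi)<\infty.
\end{equation}
Each $N_h$ is a norm on $V$, since the only constant function in $V$ is $0$.

\begin{lemma}[Reverse H\"older inequality]\label{lem:RH}
For all $\phi\in V$, $h\in(0,1/2]$ and $\theta\in(0,1]$,
\begin{equation}\label{eq:RH}
N_h(\phi)\le\Gamma\theta^{-p}\int O_{\theta h}\phi\,d\sigma+\Gamma N_{\theta h}(\phi).
\end{equation}
In particular, $N_h\le B\,N_{h/2}$ on $V$, where $B=(2^p+1)\Gamma$.
\end{lemma}

\begin{proof}
Fix $x\in\R^d$ and $|e|\le h$. Put $y=x+w(x)e$ and $m=\varepsilon^pw(x)^{-p}$. By Proposition \ref{prop:atom}, $\nu'=\nu_x+m(\delta_y-\delta_x)$ is a probability measure. It satisfies $W_p(\nu',\nu_x)\le\varepsilon h$, and so $W_p(\nu',\hat\mu)\le\rho$. Define
\[
\nu=(1-\theta^p)\hat\mu+\theta^p\nu_x\in\tilde S,\qquad \mu=(1-\theta^p)\hat\mu+\theta^p\nu'.
\]
By the joint convexity of $W_p^p$, we have $W_p(\mu,\hat\mu)\le\rho$ and $\tilde d(\mu)\le W_p(\mu,\nu)\le\theta\varepsilon h$.

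Let $X$ have law $\mu$. Lemma \ref{lem:corr} gives $Y$ with $\E\phi(Y)=0$ and $|Y-X|\le\theta h\,w(X)$. Since $L_\phi(\nu)=0$, we have $L_\phi(\mu)=\theta^p\varepsilon^p\Delta_{x,e}\phi$. Therefore
\[
\theta^p\varepsilon^p|\Delta_{x,e}\phi|\le\E|\phi(Y)-\phi(X)|\le\int O_{\theta h}\phi\;w^p\,d\mu\le M^p\int O_{\theta h}\phi\,d\sigma+\theta^pM^pN_{\theta h}(\phi).
\]
Taking the supremum over $x$ and $e$ gives \eqref{eq:RH}. The last assertion follows by taking $\theta=1/2$.
\end{proof}

Two features of \eqref{eq:RH} matter below: the measure $\sigma$ does not depend on $\phi$, and the coefficient of the last term does not depend on $\theta$.

\begin{lemma}[Slow decay in large subspaces]\label{lem:slow}
Let $\beta=\alpha/2$. There are $b\in\mathbb N$ and $\Lambda\ge1$, depending only on $d,p,\alpha,\Gamma$, with the following property. For all integers $k,j\ge1$, every subspace $\mathcal E\subseteq V$ with $16\Lambda^2j<\dim\mathcal E<\infty$ contains some $\phi\ne0$ such that
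\[
N_{2^{-k}}(\phi)\le2^{b+1+\beta j}\,N_{2^{-k-j}}(\phi).
\]
\end{lemma}

\begin{proof}
Choose integers $1\le a\le b$ such that $\theta=2^{-a}$ and $\eta=2^{-b}$ satisfy
\[
\Gamma\theta^\beta\le\tfrac14,\qquad \Gamma(2/\theta)^p\eta^\beta\le\tfrac14.
\]
Let $e_1,\dots,e_J$ be an $\eta/2$-net of the closed unit ball, contained in that ball. Put
\[
\Lambda=\Gamma\theta^{-p}\sqrt J,\qquad Q_h(\phi)^2=\frac1J\sum_{l=1}^J\int|\Delta_{z,he_l}\phi|^2\,d\sigma(z).
\]

\textbf{1.} Let $|e|\le h\le1/2$, choose $l$ with $|e-he_l|\le\eta h/2$, and put $z'=z+w(z)he_l$. Then $w(z)/2\le w(z')\le2w(z)$, so $z+w(z)e=z'+w(z')e'$ with $|e'|\le\eta h$. Hence
\[
O_{\theta h}\phi(z)\le O_h\phi(z)\le\max_l|\Delta_{z,he_l}\phi|+2^pN_{\eta h}(\phi).
\]
By \eqref{eq:RH} and the Cauchy--Schwarz inequality,
\[
N_h\le\Lambda Q_h+\Gamma N_{\theta h}+\Gamma(2/\theta)^pN_{\eta h}.
\]
In terms of $u_i=2^{\beta i}N_{2^{-i}}$ and $q_i=2^{\beta i}Q_{2^{-i}}$, this implies
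\begin{equation}\label{eq:rec}
u_i\le\Lambda q_i+\tfrac14u_{i+a}+\tfrac14u_{i+b}\qquad(i\ge1).
\end{equation}

\textbf{2.} Define
\[
u(\phi)=\max_{k\le i<k+j}u_i(\phi),\qquad q(\phi)^2=\sum_{k\le i<k+j}q_i(\phi)^2.
\]
For $k+j\le i<k+j+b$, the monotonicity of $N_h$ gives $u_i\le2^bu_{k+j}$. Taking the maximum in \eqref{eq:rec} over $k\le i<k+j$, we find $u\le\Lambda q+\frac12(u+2^bu_{k+j})$, that is,
\begin{equation}\label{eq:uq}
u\le2\Lambda q+2^bu_{k+j}.
\end{equation}

\textbf{3.} We now use the argument of \cite{Gro}. Suppose that $u\le4\Lambda q$ on $\mathcal E$. Then $q$ is a Euclidean norm on $\mathcal E$; let $\phi_1,\dots,\phi_n$ be an orthonormal basis. For $k\le i<k+j$, the linear functional $2^{\beta i}\Delta_{z,2^{-i}e_l}$ is bounded in absolute value by $u$, hence by $4\Lambda q$. Thus
\[
\sum_{r=1}^n\big|2^{\beta i}\Delta_{z,2^{-i}e_l}\phi_r\big|^2\le16\Lambda^2.
\]
Integrating in $z$, averaging in $l$ and summing in $i$, we obtain $n=\sum_rq(\phi_r)^2\le16\Lambda^2j$, contrary to the assumption.

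So some $\phi\in\mathcal E$ has $u(\phi)>4\Lambda q(\phi)$. For this $\phi$, \eqref{eq:uq} yields $u_k(\phi)\le u(\phi)\le2^{b+1}u_{k+j}(\phi)$, which is the claim.
\end{proof}

\begin{theorem}[Finite codimension]\label{thm:main}
Assume Hypothesis \ref{HP}. Let $\tilde S$ be a target, and suppose that $\tilde T$ is finite and Lipschitz continuous in a neighborhood of some $\hat\mu\in\tilde S$. Then $\dim V^\alpha(\tilde S)<\infty$ for every $\alpha\in(0,1]$. The dimension is bounded in terms of $d,p,\alpha,L,K_F$ and of the constants $C,\rho,M$ in \eqref{eq:LA} and \eqref{eq:const}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:equiv}, \eqref{eq:LA} holds. Let $\mathcal E\subseteq V$ have finite dimension $n\ge1$. By John's theorem \cite{John}, for each $k\ge1$ there is a Euclidean norm $|\cdot|_k$ on $\mathcal E$ with
\[
|\phi|_k\le N_{2^{-k}}(\phi)\le\sqrt n\,|\phi|_k.
\]
Let $v_k$ be the volume of its unit ball, for a fixed Lebesgue measure on $\mathcal E$. The supremum in \eqref{eq:holder} is a norm on $\mathcal E$, so there is $c_{\mathcal E}>0$ such that
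\begin{equation}\label{eq:vol}
v_k\ge c_{\mathcal E}\,2^{\alpha kn}\qquad\text{for all }k.
\end{equation}

Fix $k,j\ge1$. Choose a basis $\phi_1,\dots,\phi_n$ orthonormal for $|\cdot|_{k+j}$ and orthogonal for $|\cdot|_k$. Put $\lambda_r=|\phi_r|_k$ and $\lambda=\sqrt n\,2^{b+1+\beta j}$. By Lemma \ref{lem:RH}, $\lambda_r\le\sqrt n\,B^j\le\lambda B^j$ for all $r$. Moreover, every nonzero $\phi$ in the span of those $\phi_r$ with $\lambda_r>\lambda$ satisfies
\[
N_{2^{-k}}(\phi)\ge|\phi|_k>\lambda|\phi|_{k+j}\ge2^{b+1+\beta j}N_{2^{-k-j}}(\phi).
\]
By Lemma \ref{lem:slow}, there are at most $16\Lambda^2j$ such indices $r$. Hence
\[
\frac{v_{k+j}}{v_k}=\prod_{r=1}^n\lambda_r\le\lambda^nB^{16\Lambda^2j^2}.
\]

We iterate this for $k=1,1+j,1+2j,\dots$ and compare the growth rate with \eqref{eq:vol}. This gives $2^{\alpha jn}\le\lambda^nB^{16\Lambda^2j^2}$. Now choose $j=\lceil\sqrt n\,\rceil$, so that $j^2\le4n$, and take logarithms:
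\[
\frac\alpha2\sqrt n\le\frac12\log_2n+b+1+64\Lambda^2\log_2B.
\]
This bounds $n$ in terms of $\alpha,b,\Lambda,B$.
\end{proof}

\begin{example}
Suppose that all the measures in a target have the same first marginal, or that they are all invariant under a fixed isometry $R\ne\mathrm{id}$. Then no dynamics satisfying Hypothesis \ref{HP} makes $\tilde T$ Lipschitz near any point of the target. In the first case, $V^1$ contains $g(x_1)$ minus its average, for every $g\in C_c^\infty(\R)$. In the second, it contains $g-g\circ R$ for every $g\in C^\infty_c(U)$, where $U$ is a ball disjoint from $R^{-1}(U)$. Both families span infinite-dimensional spaces.
\end{example}

\section{Targets defined by equalities}\label{sec:eq}

For $\phi\in\mathcal C^1_p$ and $\mu\in\Pp$, define
\[
H(\mu,\phi)=\int\min_{v\in F(\mu,x)}\nabla\phi(x)\cdot v\;d\mu(x).
\]
The integrand is continuous in $x$ and bounded by a multiple of $w^p$. It changes by at most $L\,W_p(\mu,\nu)|\nabla\phi(x)|$ when $\mu$ is replaced by $\nu$. Hence $H$ is continuous in $\mu$. On a finite-dimensional subspace of $\mathcal C^1_p$ it is also Lipschitz in $\phi$, locally uniformly in $\mu$, and thus jointly continuous.

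\begin{theorem}[Characterization of Lipschitz continuity]\label{thm:petrov}
Assume Hypothesis \ref{HP}. Let $\Phi$ be a linear subspace of $\mathcal C^1_p$, let
\[
\tilde S=\{\mu\in\Pp:\ L_\phi(\mu)=0\text{ for all }\phi\in\Phi\},
\]
and let $\hat\mu\in\tilde S$. Then $\tilde T$ is finite and Lipschitz continuous near $\hat\mu$ if and only if
\begin{equation}\label{eq:petrov}
\dim\Phi<\infty\qquad\text{and}\qquad H(\hat\mu,\phi)<0\ \text{ for all }\phi\in\Phi\setminus\{0\}.
\end{equation}
\end{theorem}

\begin{proof}
The set $\tilde S$ is closed and convex, so Lemma \ref{lem:equiv} applies.

\emph{Necessity.} Since $\Phi\subseteq V^1(\tilde S)$, Theorem \ref{thm:main} gives $\dim\Phi<\infty$. Let $\phi\in\Phi\setminus\{0\}$.

Suppose first that $\nabla\phi=0$ $\hat\mu$-a.e. By bounded convergence, $\int O_h\phi\,d\sigma=o(h)$ as $h\to0$. By \eqref{eq:RH}, the finite number $\lambda=\limsup_{h\to0}N_h(\phi)/h$ then satisfies $\lambda\le\Gamma\theta\lambda$ for all $\theta\in(0,1]$. So $\lambda=0$, which forces $\nabla\phi\equiv0$ and $\phi=0$, a contradiction.

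Consequently, the field $u=\nabla\phi/(1+|\nabla\phi|)$ satisfies $c:=\int\nabla\phi\cdot u\,d\hat\mu>0$. The measures $\mu^h=(\mathrm{id}+hu)\sharp\hat\mu$ have $W_p(\mu^h,\hat\mu)\le h$ and $L_\phi(\mu^h)=ch+o(h)$. For small $h$, some admissible trajectory $\mu^h_t=\Law(X_t)$ from $\mu^h$ reaches $\tilde S$ at a time $t_h\le2Ch$. By \eqref{eq:speed}, it stays within $O(h)$ of $\hat\mu$ until then. Therefore
\[
-ch+o(h)=\int_0^{t_h}\E\big[\nabla\phi(X_t)\cdot\dot X_t\big]\,dt\ge\int_0^{t_h}H(\mu^h_t,\phi)\,dt=t_hH(\hat\mu,\phi)+o(h).
\]
This is impossible if $H(\hat\mu,\phi)\ge0$.

\emph{Sufficiency.} This is the usual descent argument. We may assume $\Phi\ne\{0\}$. Let the components of $\Psi=(\phi_1,\dots,\phi_n)$ be a basis of $\Phi$, and put $g(\mu)=|L_\Psi(\mu)|$. By H\"older's inequality, $g$ is Lipschitz on bounded subsets of $\Pp$, so $g\le C'\tilde d$ near $\hat\mu$. By \eqref{eq:petrov} and continuity, there are $c>0$ and a ball $U$ around $\hat\mu$ such that $H(\nu,\xi\cdot\Psi)\le-2c$ for $\nu\in U$ and $|\xi|=1$.

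Let $\nu\in U$ with $g(\nu)>0$, and put $\xi=L_\Psi(\nu)/g(\nu)$. Apply Theorem \ref{thm:CM}(4) to a Borel selection attaining the minimum in the definition of $H(\nu,\xi\cdot\Psi)$. By \eqref{eq:speed} and dominated convergence, the resulting trajectory satisfies
\begin{equation}\label{eq:descent}
\lim_{t\to0^+}\frac{g(\nu_t)-g(\nu)}t=H(\nu,\xi\cdot\Psi)\le-2c.
\end{equation}

Take $\mu$ so close to $\hat\mu$ that $g(\mu)/c<1$ and all admissible trajectories from $\mu$ stay in $U$ up to the time $g(\mu)/c$. Consider the times $t\in[0,1]$ at which one of these trajectories satisfies $g(\mu_t)\le g(\mu)-ct$. By Theorem \ref{thm:CM}(2), they form a compact set, which contains $0$ and lies in $[0,g(\mu)/c]$. At its maximum, the corresponding trajectory has $g(\mu_t)=0$; otherwise \eqref{eq:descent} and concatenation would give a larger time. Thus $\tilde T(\mu)\le g(\mu)/c\le C'\tilde d(\mu)/c$.
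\end{proof}

\begin{example}
For $F\equiv\overline{B(0,1)}$ we have $H(\hat\mu,\phi)=-\int|\nabla\phi|\,d\hat\mu$. So \eqref{eq:petrov} holds when $\Phi$ is spanned by $\sin x_1,\dots,\sin nx_1$ and $\hat\mu$ is uniform on $[0,2\pi]^d$. Any finite number of averages can thus be prescribed, and the bound in Theorem \ref{thm:main} cannot be made independent of the pair $(C,\rho)$.
\end{example}

\section{Targets of infinite codimension}\label{sec:sharp}

We work first on the circle $\T=\R/2\pi\mathbb Z$, where $|x|$ denotes the distance from $0$. The space $(\mathscr P(\T),W_1)$ is compact. The distance $W_\infty(\mu,\nu)$ is the minimum of $\||X-Y|\|_\infty$ over all couplings, and it is narrowly lower semicontinuous. For a nonempty compact $A\subseteq\mathscr P(\T)$, we write $d_1(\mu,A)$ and $d_\infty(\mu,A)$ for the two distances from $A$; both are attained. In this section the space $\R^k$ of averages carries the maximum norm.

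\begin{definition}[Regular pairs]
Let $A\subseteq\mathscr P(\T)$ be nonempty, compact and convex. Let $\Psi:\T\to\R^k$ be smooth, with $1$-Lipschitz components, and let $C\ge1$. The pair $(A,\Psi)$ is \emph{$C$-regular} if
\begin{enumerate}
\item[(R1)] $d_\infty(\mu,A)\le C\,d_1(\mu,A)$ for all $\mu\in\mathscr P(\T)$;
\item[(R2)] there is $\eta>0$ such that, for all $\mu\in A$ and $|b|\le\eta$, some $\mu'\in A$ satisfies $L_\Psi(\mu')=b$ and $W_\infty(\mu,\mu')\le C\,|L_\Psi(\mu)-b|$.
\end{enumerate}
\end{definition}

We shall add one observable at a time, oscillating at a very small scale $\ell$. The regularity constant gets worse at each step, but by an amount \emph{independent of $\ell$}. To achieve this, we also require the agents to be spread out at that scale.

\begin{definition}[Refinement at scale $\ell$]\label{def:refine}
Let $(A,\Psi)$ be $C$-regular, let $\varepsilon=1/(100C)$, and let $1/\ell$ be a positive integer. Put $\psi_\ell(x)=\ell\sin(x/\ell)$ and
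\[
\Theta(x,a,z)=x+\ell z+\ell a\cos(x/\ell+z),\qquad x\in\T,\quad |a|\le\tfrac12,\quad z\in[-\pi,\pi].
\]
We denote by $A^\ell$ the set of the laws of the variables
\begin{equation}\label{eq:rep}
Y=\Theta(X,a,Z)+E
\end{equation}
such that
\begin{enumerate}
\item[(i)] $\Law(X)\in A$, the random variable $a$ takes values in $[-\frac12,\frac12]$, and $Z$ is uniform on $[-\pi,\pi]$ and independent of $(X,a)$;
\item[(ii)] $E$ takes values in $\T$, and $\E|E|\le\varepsilon\ell$.
\end{enumerate}
\end{definition}

The variable $a$ will be used to adjust the average of $\psi_\ell$, and $E$ to absorb perturbations. Since the law of $Z$ is fixed, (i) and (ii) are closed convex conditions on $\Law(X,a,Z,E)$. So $A^\ell$ is nonempty, compact and convex. The map $\Theta$ is $\frac32$-Lipschitz in $x$, and $|\Theta(x,a,z)-x|\le4\ell$. In particular,
\begin{equation}\label{eq:close}
d_\infty(\mu,A^\ell)\le4\ell\ \text{ for }\mu\in A,\qquad d_1(\mu,A)\le5\ell\ \text{ for }\mu\in A^\ell.
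\end{equation}

\begin{lemma}[Adding one observable]\label{lem:step}
If $(A,\Psi)$ is $C$-regular, then $(A^\ell,(\Psi,\psi_\ell))$ is $10^4C^2$-regular for all sufficiently large integers $1/\ell$.
\end{lemma}

\begin{proof}
\textbf{1.} \emph{Proof of} (R1). Put $r=\varepsilon\ell$, and let $\delta=d_1(\mu,A^\ell)>0$. If $\delta\ge r/4$, then \eqref{eq:close} and (R1) for $A$ give
\[
d_\infty(\mu,A^\ell)\le C(\delta+5\ell)+4\ell\le37C\delta/\varepsilon=3700\,C^2\delta.
\]

Suppose that $\delta<r/4$. We can write $\mu=\Law(Y)$, with $Y$ as in \eqref{eq:rep}, where (i) holds and $\E|E|\le r+\delta$. Since $\mu\notin A^\ell$, we have $\E|E|>r$. Let $G=\{|E|>48\ell\}$. There are two cases.

\emph{Case $\E[|E|\mathbf 1_{G^c}]\ge r/2$.} On $G^c$, we multiply the representative of $E$ in $(-\pi,\pi]$ by $1-2\delta/r$. This lowers $\E|E|$ by at least $\delta$, so the new law is in $A^\ell$. The variable $Y$ moves by at most $96\ell\delta/r=9600\,C\delta$.

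\emph{Case $\E[|E|\mathbf 1_G]\ge r/2$.} Here we transfer part of the error to $X$. Since $r/2>2\delta$, we can use a new uniform variable to choose $G'\subseteq G$ with $\E[|E|\mathbf 1_{G'}]=2\delta$. Then $\mathbb P(G')\le\delta/(24\ell)$. Put $X'=X+E\mathbf 1_{G'}$.

We next restore the independence required in (i). Both $\Law(X',a,Z)$ and $\Law(X',a)\otimes\Law(Z)$ differ from $\Law(X,a,Z)$ by at most $\mathbb P(G')$ on every Borel set. They have the same marginal in $(X',a)$. A maximal coupling of their conditional laws gives a uniform variable $Z'$, independent of $(X',a)$, with $\mathbb P(Z'\ne Z)\le2\mathbb P(G')$. Define
\[
E'=Y-\Theta(X',a,Z')=E\mathbf 1_{(G')^c}+\big[\Theta(X,a,Z)-X\big]-\big[\Theta(X',a,Z')-X'\big].
\]
The difference of the two brackets has size at most $8\ell$, and it vanishes outside $G'\cup\{Z'\ne Z\}$. Hence
\[
\E|E'|\le(r+\delta-2\delta)+24\ell\,\mathbb P(G')\le r.
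\]
Since $\E|X'-X|=2\delta$, (R1) for $A$ gives $X''$ with law in $A$ and $|X''-X'|\le2C\delta$. We take $X''$ to be a function of $X'$ and of a new uniform variable, so $Z'$ is independent of $(X'',a)$. Then $\Theta(X'',a,Z')+E'$ has law in $A^\ell$ and is within $3C\delta$ of $Y$. This proves (R1).

\medskip

\textbf{2.} \emph{Proof of} (R2). Let $\eta$ be the radius in (R2) for $(A,\Psi)$. We assume
\[
6\ell\le\eta,\qquad 5\ell\|\Psi''\|_\infty\le\varepsilon,
\]
and prove (R2) with radius $\varepsilon\ell$. Define
\[
g(a)=\frac1{2\pi}\int_{-\pi}^\pi\sin(u+a\cos u)\,du.
\]
Differentiating, and using $|\cos(u+a\cos u)-\cos u|\le|a||\cos u|$, we get $|g'(a)-\frac12|\le|a|/2$. Thus $g(0)=0$ and $\frac14\le g'\le\frac34$ on $[-\frac12,\frac12]$. Whenever $Z$ is uniform and independent of $(X,a)$,
\begin{equation}\label{eq:g}
\E\,\psi_\ell(\Theta(X,a,Z))=\ell\,\E g(a).
\end{equation}

Let $Y$ be as in Definition \ref{def:refine}, and let $b=(b_1,b_2)\in\R^k\times\R$ with $|b|\le\varepsilon\ell$. Put
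\[
c_1=b_1-\E\Psi(Y),\qquad c_2=b_2-\E\psi_\ell(Y),\qquad \tau=\max\{|c_1|,|c_2|\}.
\]
We claim that the error $\tau$ can be halved, within $A^\ell$, by moving $Y$ by at most $50C\tau$.

First we change $X$. Since $\E|Y-X|\le5\ell$, we have $|\E\Psi(X)+c_1|\le6\ell\le\eta$. So there is $X^*$, a function of $X$ and of a new uniform variable, such that
\[
\Law(X^*)\in A,\qquad \E\Psi(X^*)=\E\Psi(X)+c_1,\qquad |X^*-X|\le C\tau.
\]

Next we change $a$. By \eqref{eq:g} and (ii), the number $\gamma=\E g(a)+c_2/\ell$ satisfies $|\gamma|\le2\varepsilon\le1/16$. Suppose that $c_2\ge0$. Since $g(\frac12)\ge\frac18$, the number
\[
s=\frac{c_2/\ell}{g(\frac12)-\gamma+c_2/\ell}
\]
lies in $[0,1]$ and is at most $16\tau/\ell$. Define $a^*\in[-\frac12,\frac12]$ by $g(a^*)=(1-s)g(a)+s\,g(\frac12)$. Then
\[
\ell\,\E g(a^*)=\ell\,\E g(a)+c_2,\qquad |a^*-a|\le3s\le48\tau/\ell.
\]
If $c_2<0$, the same is achieved with $g(-\frac12)$ in place of $g(\frac12)$.

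We now estimate the effect of the two changes on $Y$. Let $\xi\in(-\pi,\pi]$ represent $X^*-X$. For $t\in[0,1]$, put
\[
X_t=X+t\xi,\quad a_t=a+t(a^*-a),\quad U_t=X_t/\ell+Z,\quad Y_t=\Theta(X_t,a_t,Z)+E.
\]
The variable $Z$ is independent of $(X,\xi,a)$, so $\Law(Y_1)\in A^\ell$. Moreover,
\[
\dot Y_t=\xi\,(1-a_t\sin U_t)+\ell(a^*-a)\cos U_t,\qquad |\dot Y_t|\le50C\tau.
\]
Given $(X,\xi,a)$, the variable $U_t$ is uniform on $\T$, so $\dot Y_t$ has conditional mean $\xi$. It follows that
\begin{align*}
\Big|\frac d{dt}\E\big[\Psi(Y_t)-\Psi(X_t)\big]\Big|&=\Big|\E\big[(\Psi'(Y_t)-\Psi'(X_t))\dot Y_t\big]\Big|\le5\ell\|\Psi''\|_\infty\,50C\tau\le\frac\tau2,\\
\Big|\frac d{dt}\E\big[\psi_\ell(Y_t)-\psi_\ell(Y_t-E)\big]\Big|&\le\frac{\E|E|}\ell\,50C\tau\le\frac\tau2.
\end{align*}
Between $t=0$ and $t=1$, the average $\E\Psi(X_t)$ changes by $c_1$. By \eqref{eq:g}, the average $\E\psi_\ell(Y_t-E)$ changes by $c_2$. Hence $|\E(\Psi,\psi_\ell)(Y_1)-b|\le\tau/2$, as claimed.

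Repeating the construction gives a $W_1$-Cauchy sequence in $A^\ell$. Its limit has averages exactly $b$, and lies within $W_\infty$-distance $100C\tau$ of $\Law(Y)$.
\end{proof}

\begin{theorem}[Infinite codimension with an almost Lipschitz modulus]\label{thm:sharp}
Let $F\equiv\overline{B(0,1)}$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(s)/s\to\infty$ as $s\to0^+$. Then there are positive integers $n_1<n_2<\cdots$ and a nonempty narrowly closed convex set $\Sigma\subseteq\mathscr P(\R^d)$ such that
\begin{enumerate}
\item $\int\sin(n_kx_1)\,d\mu(x)=0$ for all $\mu\in\Sigma$ and all $k$;
\item for every $p\in[1,\infty)$, the minimum time function of the target $\tilde S=\Sigma\cap\Pp$ is finite, and
\[
|\tilde T(\mu)-\tilde T(\nu)|\le\omega(W_1(\mu,\nu))\le\omega(W_p(\mu,\nu))\qquad\text{for all }\mu,\nu\in\Pp.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
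Put $C_0=1$, $C_k=10^4C_{k-1}^2$ and $R_k=3C_k^2$. Choose positive numbers $h_k$, $k\ge1$, such that
\begin{equation}\label{eq:hk}
h_{k+1}\le h_k/2,\qquad \omega(s)\ge3R_ks\ \text{ for }0<s\le h_k.
\end{equation}
The set $A_0=\mathscr P(\T)$, with the empty family $\Psi_0$, is $1$-regular. By Lemma \ref{lem:step}, we can choose increasing integers $n_k=1/\ell_k$ with $10R_k\ell_k\le h_k$, such that
\[
A_k=A_{k-1}^{\ell_k},\qquad \Psi_k=(\Psi_{k-1},\psi_{\ell_k})
\]
form a $C_k$-regular pair.

Let $S_k=\{\mu\in A_k:L_{\Psi_k}(\mu)=0\}$. This set is compact and convex, and it is nonempty by (R2). Applying (R1) and then (R2), we get for all $\mu\in\mathscr P(\T)$
\begin{equation}\label{eq:Sk}
d_\infty(\mu,S_k)\le R_k\max\{d_1(\mu,A_k),|L_{\Psi_k}(\mu)|\}\le R_k\,d_1(\mu,S_k).
\end{equation}
We combine this with \eqref{eq:close} and $|\psi_{\ell_k}|\le\ell_k$. For $\mu\in S_{k-1}$ we obtain $d_\infty(\mu,S_k)\le4R_k\ell_k$, and for $\mu\in S_k$ we obtain $d_\infty(\mu,S_{k-1})\le5R_{k-1}\ell_k$. Both bounds are at most $h_k/2$.

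The sets $S_k$ therefore converge, in the Hausdorff distance associated with $W_1$, to a nonempty compact convex set $S$, on which all the averages $L_{\psi_{\ell_k}}$ vanish. Summing the bounds, and using the lower semicontinuity of $W_\infty$, we have
\[
d_1(\cdot,S_k)\le h_{k+1}\ \text{ on }S,\qquad d_\infty(\cdot,S)\le h_{k+1}\ \text{ on }S_k\qquad(k\ge0).
\]

Let $\mu\in\mathscr P(\T)$ and $\delta=d_1(\mu,S)>0$. If $h_{k+1}\le\delta<h_k$ for some $k\ge1$, then \eqref{eq:Sk} and \eqref{eq:hk} give
\[
d_\infty(\mu,S)\le R_k(\delta+h_{k+1})+h_{k+1}\le3R_k\delta\le\omega(\delta).
\]
If $\delta\ge h_1$, then $d_\infty(\mu,S)\le h_1\le\omega(\delta)$, because $\mu\in S_0$. Thus $d_\infty(\cdot,S)\le\omega(d_1(\cdot,S))$ on $\mathscr P(\T)$.

Given $\mu,\nu\in\mathscr P(\T)$, let $(X,X')$ be a $W_1$-optimal coupling. Choose $\zeta$ with $\Law(X+\zeta)\in S$ and $|\zeta|\le d_\infty(\mu,S)$. Then $d_1(\Law(X'+\zeta),S)\le W_1(\mu,\nu)$, and so
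\begin{equation}\label{eq:mod}
d_\infty(\nu,S)\le d_\infty(\mu,S)+\omega(W_1(\mu,\nu)).
\end{equation}

Finally, let $P(x)=x_1\bmod2\pi$ and $\Sigma=\{\mu\in\mathscr P(\R^d):P\sharp\mu\in S\}$. This set is narrowly closed and convex, contains compactly supported measures, and satisfies (1). By Theorem \ref{thm:CM}(1),
\[
\tilde T(\mu)=d_\infty(P\sharp\mu,S).
\]
Indeed, in time $t$ each agent moves by at most $t$, and every random displacement of the first coordinate of size at most $t$ can be performed in time $t$. Since $P$ is $1$-Lipschitz, (2) follows from \eqref{eq:mod}.
\end{proof}

By \cite[Lemma 4.1]{CM}, the target just constructed has the form $\tilde S^\Phi_p$ with $\Phi\subseteq C_b^0(\R^d)$.

\begin{corollary}[The exact threshold]
Fix $d\ge1$, $p\in[1,\infty)$ and $\alpha\in(0,1]$. Let $\omega$ be a concave modulus of continuity. The following are equivalent.
\begin{enumerate}
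\item There are a map $F$ satisfying Hypothesis \ref{HP} and a target of infinite $\alpha$-codimension such that $\tilde T$ is finite and has modulus $\omega$ near some point of the target.
\item $\omega(s)/s\to\infty$ as $s\to0^+$.
\end{enumerate}
\end{corollary}

\begin{proof}
If (2) holds, apply Theorem \ref{thm:sharp}; the functions $\sin(n_kx_1)$ are linearly independent and belong to $\mathcal O_p^\alpha$. If (2) fails, then by concavity $\omega(s)\le cs$ for some $c$, and Theorem \ref{thm:main} excludes (1).
\end{proof}

\section{A comparison with linear targets in $L^p$}\label{sec:final}

For $d=1$ and $F\equiv[-1,1]$, the dynamics can be read in $L^p(\Omega)$, with $\Omega$ an atomless probability space, as the constraint $\|\dot X\|_\infty\le1$. One may suspect that Theorem \ref{thm:main} only reflects the difference between the norms of $L^\infty$ and $L^p$. For $p>1$ this is not so.

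Let $p'$ be the conjugate exponent, let $\mathcal E$ be a subspace of $L^{p'}(\Omega)$, and take as target its annihilator $\mathcal E_\perp\subseteq L^p(\Omega)$. By the Hahn--Banach theorem, the minimum time from $X$ is
\[
\sup\{\E[Xf]:\ f\in\mathcal E,\ \|f\|_1\le1\}.
\]
It is bounded by a multiple of the distance from $\mathcal E_\perp$ exactly when the norms of $L^1$ and $L^{p'}$ are equivalent on $\mathcal E$. For $p=1$, this forces $\dim\mathcal E<\infty$ by Grothendieck's theorem \cite{Gro}. For $p>1$, Khintchine's inequality shows that it holds on the span of infinitely many independent random signs.

So linear targets in $L^p$, $p>1$, can have infinite codimension and a Lipschitz minimum time function. The targets of this paper depend only on the law of $X$ and are stable under mixtures. This is what allowed us, in Lemma \ref{lem:RH}, to bound the \emph{supremum} of the oscillation of an observable for every $p$.

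\begin{remark}
The H\"older regularity of the observables enters the dimension bound through \eqref{eq:vol}, and the bound deteriorates as $\alpha\to0$. We do not know whether a Lipschitz attainable target can prescribe the averages of infinitely many independent observables that are merely continuous.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AK} Y. Averboukh and E. Kolpakova, \emph{Time-optimal problem in the space of probability measures}, arXiv:2502.20871.

\bibitem{BJR} G. Bouchitt\'e, C. Jimenez and M. Rajesh, \emph{A new $L^\infty$ estimate in optimal mass transport}, Proc. Amer. Math. Soc. \textbf{135} (2007), 3525--3535.

\bibitem{CS} P. Cannarsa and C. Sinestrari, \emph{Semiconcave functions, Hamilton--Jacobi equations, and optimal control}, Birkh\"auser, Boston, 2004.

\bibitem{Cav} G. Cavagnari, \emph{Regularity results for a time-optimal control problem in the space of probability measures}, Math. Control Relat. Fields \textbf{7} (2017), 213--233.

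\bibitem{CM} G. Cavagnari and A. Marigonda, \emph{Attainability property for a probabilistic target in Wasserstein spaces}, arXiv:1904.10933.

\bibitem{CMNP} G. Cavagnari, A. Marigonda, K. T. Nguyen and F. S. Priuli, \emph{Generalized control systems in the space of probability measures}, Set-Valued Var. Anal. \textbf{26} (2018), 663--691.

\bibitem{CoM} T. H. Colding and W. P. Minicozzi II, \emph{Harmonic functions on manifolds}, Ann. of Math. (2) \textbf{146} (1997), 725--747.

\bibitem{DMR} M. Duprez, M. Morancey and F. Rossi, \emph{Minimal time for the continuity equation controlled by a localized perturbation of the velocity vector field}, arXiv:1810.06001.

\bibitem{GPS} E. Goncharova, N. Pogodaev and M. Staritsyn, \emph{Local projected controllability of nonlocal continuity equations}, arXiv:2610.22550.

\bibitem{Gra} L. M. Graves, \emph{Some mapping theorems}, Duke Math. J. \textbf{17} (1950), 111--114.

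\bibitem{Gro} A. Grothendieck, \emph{Sur certains sous-espaces vectoriels de $L^p$}, Canad. J. Math. \textbf{6} (1954), 158--160.

\bibitem{John} F. John, \emph{Extremum problems with inequalities as subsidiary conditions}, in Studies and Essays Presented to R. Courant on his 60th Birthday, Interscience, New York, 1948, 187--204.

\bibitem{JR} H. Jylh\"a and T. Rajala, \emph{$L^\infty$ estimates in optimal mass transportation}, J. Funct. Anal. \textbf{270} (2016), 4297--4321.

\bibitem{Kl} B. Kleiner, \emph{A new proof of Gromov's theorem on groups of polynomial growth}, J. Amer. Math. Soc. \textbf{23} (2010), 815--829.

\bibitem{Li} P. Li, \emph{Harmonic sections of polynomial growth}, Math. Res. Lett. \textbf{4} (1997), 35--44.

\end{thebibliography}

\end{document}
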